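# Sums of eigenvalues and of algebraic functions have polynomially many zeros, with an application to two traces on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many local maxima
$$\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV)$$
and related functions can have on the Stiefel manifold $\{V\in\mathbb R^{m\times\ell}: V^\top V=I_\ell\}$ when $\ell$ grows with $m$. For functions of two traces, the question leads to an equation in one variable that involves a sum of eigenvalues, whose algebraic degree can be exponential in $m$. We prove that a nonzero linear combination of algebraic functions of one variable, with degrees adding up to $D$, has $O(D^8)$ zeros on any interval or disc on which these functions are analytic. The implied constant is absolute. Likewise, every level set of a weighted sum of the ordered eigenvalues of an $m\times m$ Hermitian pencil has $O(m^8)$ components. We deduce that a rational function of fixed degree in two traces, without poles on their range, has polynomially many local maximum values, uniformly in $\ell$ and in the matrices. For the function displayed above, the bound is $O(m^{12})$ when $A,B,C,I_m$ are linearly dependent. The linearly independent case remains open.

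**Keywords** trace ratio, Stiefel manifold, local maximizer, sum of eigenvalues, algebraic function, Wronskian, monodromy

**MSC(2020)** 14P05, 30C15, 34C10, 15A18, 65F15

## 1 Introduction

Zhang and Li [15] studied the problem
$$\max_{V^\top V=I_\ell}f(V),\qquad f(V):=\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV),\tag{1.1}$$
where $A,B,C\in\mathbb R^{m\times m}$ are symmetric, $B$ is positive definite and $1\le\ell<m$. As they point out, neither term alone has a local maximizer that is not global, whereas the sum can have one already for $\ell=1$ [14]. They showed that a local maximizer spans an invariant subspace of a matrix $E(V)$, and that for a global maximizer this subspace belongs to the $\ell$ largest eigenvalues.

These conditions do not say how many local maxima there can be. A Morse function on the Grassmannian has at least $\binom m\ell$ critical points, and one may fear that exponentially many of them are local maximizers. Results on few quadratic forms, such as [1], give polynomial bounds only for fixed $\ell$, because the constraint consists of $\ell(\ell+1)/2$ equations.

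The obstacle is already present in the case $C=\eta B$, which is discussed in [15, Section 4]. There the first order condition becomes
$$\Phi(t)=\eta\,\Phi'(t)^2,\tag{1.2}$$
where $\Phi(t)$ is a sum of $\ell$ eigenvalues of $A+tB$. Such a sum can have algebraic degree $\binom m\ell$, so Bézout's theorem gives only an exponential bound.

Polynomial bounds are known for special sums of algebraic functions. The Wronskian method [5, 12] treats sums of products of powers of polynomials. Binyamini, Kiro, Logunov, Novikov and Zakharov [2] recently studied linear combinations of radicals of polynomials and, answering a question of Alon, proved a linear bound for square roots of positive quadratics. For radicals, each Wronskian is an explicit product of powers times a polynomial of low degree. In contrast, the Wronskian of $j$ eigenvalues of a general pencil is again an algebraic function of exponential degree. The uniform bounds of [3] allow much more general monodromy, but they are doubly exponential. To our knowledge, no polynomial bound was known for sums of eigenvalues or for sums of general algebraic functions.

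We prove the following.

(1) Let $P(t,y)$ be a nonzero polynomial of degree $D$, possibly reducible. A nonzero linear combination of solutions $y(t)$ of $P=0$, all analytic on a given interval or disc, has $O(D^8)$ zeros there (Theorem 4.1). This follows from a bound for multivalued functions with unitary monodromy (Theorem 3.1).

(2) The graph of a weighted sum of the ordered eigenvalues of a Hermitian matrix polynomial meets an algebraic curve in a number of components that is polynomial in the size of the matrix and in the two degrees (Theorem 4.2).

(3) For fixed $e$, a rational function of degree $e$ in two traces, without poles on their range, has $O(m^{8e})$ local maximum values for every $\ell$ (Theorem 5.1). For (1.1) with $A,B,C,I_m$ linearly dependent, the bound is $O(m^{12})$ (Corollary 5.2).

None of these bounds depends on the size of the coefficients, on eigenvalue gaps or on genericity. We do not obtain a polynomial bound for (1.1) when $A,B,C,I_m$ are linearly independent.

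The proof uses several known tools: Pólya's factorization [8], Voorhoeve's complex Rolle theorem [4, 11], their combination as in [7], Petrov's argument for annuli in the form given in [10], and a decomposition into discs and annuli as in [3]. The new step is the choice of basis in Proposition 3.3. Although the individual Wronskians of order $j$ have exponential degree, the sum of their squared moduli is single-valued and has polynomial growth of low order. A basis adapted to one well-chosen point has Wronskians that inherit this growth.

Section 2 derives the optimality conditions for two traces. Section 3 bounds the zeros of unitary systems, and Section 4 applies the bound to algebraic functions and to eigenvalues. Section 5 counts local maxima, and Section 6 describes what remains open.

**Notation.** We write $\mathbb O^{m\times\ell}=\{V\in\mathbb R^{m\times\ell}:V^\top V=I_\ell\}$ and $\phi_M(V)=\operatorname{tr}(V^\top MV)$. The eigenvalues of a Hermitian matrix $M$ are $\lambda_1(M)\ge\dots\ge\lambda_m(M)$. The degree of a polynomial is its total degree, $\operatorname{Wr}$ is the Wronskian, and $\|\cdot\|$ is the Euclidean norm. A *local maximum value* is the value at a local maximizer. Matrices $V$ with the same column space are identified, and *strict* refers to this identification. The letter $K$ denotes absolute constants, and $c$ denotes constants that may depend on the data. Both may change from line to line.

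## 2 First and second order conditions for two traces

Let $A,B\in\mathbb R^{m\times m}$ be symmetric and put $\phi=(\phi_A,\phi_B)$. Let $F=F_1/F_0$, where $F_0,F_1$ are real polynomials in $(a,b)$ of degree at most $e\ge1$ and $F_0$ has no zero on $\phi(\mathbb O^{m\times\ell})$. We consider
$$g(V):=F(\phi_A(V),\phi_B(V)).\tag{2.1}$$
Write
$$\nabla F=(F_a,F_b)=(G_1,G_2)/G_0,\tag{2.2}$$
where $G_1,G_2$ are polynomials of degree at most $q\ge1$ and the polynomial $G_0$ has no zero on $\phi(\mathbb O^{m\times\ell})$. One can always take $G_0=F_0^2$ and $q=2e-1$. Set
$$E(V):=F_a(\phi(V))A+F_b(\phi(V))B.$$
For $F=a/b+\eta b$, this is the matrix $E(V)$ of [15] with $C=\eta B$. The first lemma adapts the second order argument of [15, Theorem 3.1].

**Lemma 2.1.** *Let $V$ be a local maximizer of (2.1) with $\nabla F(\phi(V))\ne0$, and let $E=E(V)$. Then $V$ spans an invariant subspace of $E$, and the eigenvalues of $V^\top EV$ are $\lambda_i(E)$, $i\in S$, where $S$ is one of*
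$$S_0=\{1,\dots,\ell\},\qquad S_1=\{1,\dots,\ell-1,\ell+1\}.$$

*Proof.* Let $[V,U]$ be orthogonal. For $X\in\mathbb R^{(m-\ell)\times\ell}$ put $V(\tau)=(V+\tau UX)(I+\tau^2X^\top X)^{-1/2}$. For every symmetric $M$,
$$\phi_M(V(\tau))=\phi_M(V)+2\tau\operatorname{tr}(X^\top U^\top MV)+\tau^2\big[\operatorname{tr}(X^\top U^\top MUX)-\operatorname{tr}(XV^\top MVX^\top)\big]+O(\tau^3).$$
The first order condition is therefore $U^\top EV=0$. We may then take the columns of $V$ and $U$ to be eigenvectors of $E$, with eigenvalues $\mu_i$ and $\nu_k$, respectively.

The first order term of $\phi(V(\tau))\in\mathbb R^2$ is orthogonal to $\nabla F\neq0$. Hence it vanishes for all $X$ in a subspace of codimension at most one. For such $X$,
$$g(V(\tau))=g(V)+\tau^2\sum_{k,i}(\nu_k-\mu_i)X_{ki}^2+O(\tau^3).$$
It follows that at most one pair $(k,i)$ has $\nu_k>\mu_i$. List all eigenvalues in descending order, placing the $\mu_i$ first in case of ties. Their positions form $S_0$ or $S_1$. ∎

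**Lemma 2.2.** *Let $H(t)=\sum_{k=0}^dt^kH_k$, where $d\ge1$ and the $H_k$ are Hermitian of order $m$. There is a nonempty set $\Sigma\subset\mathbb C$ of at most $dm^2$ points such that, locally on $\mathbb C\setminus\Sigma$, the eigenvalues of $H(t)$ are holomorphic functions, any two of which are identical or nowhere equal. In particular, $\lambda_i(t):=\lambda_i(H(t))$ is analytic on $\mathbb R\setminus\Sigma$.*

*If $H(t)=A+tB$, $t\in\mathbb R\setminus\Sigma$, and $v$ is a real unit eigenvector for $\lambda_i(t)$, then*
$$(v^\top Av,\ v^\top Bv)=z_i(t):=\big(\lambda_i(t)-t\lambda_i'(t),\ \lambda_i'(t)\big).\tag{2.3}$$

*Proof.* The squarefree part of $\det(yI-H(t))$ is monic in $y$, and its roots are $O(|t|^d)$ at infinity. Its discriminant is thus a nonzero polynomial of degree at most $dm(m-1)$. Let $\Sigma$ consist of $0$ and the zeros of this discriminant.

On $\mathbb R\setminus\Sigma$ the spectral projector $\Pi$ of $\lambda_i$ is analytic. Differentiating $(A+tB)\Pi=\lambda_i\Pi$ and multiplying by $\Pi$ on the left gives $\Pi B\Pi=\lambda_i'\Pi$. This implies (2.3). ∎

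Let $V$ be a local maximizer at which $F_a\ne0$ and $t:=F_b/F_a\notin\Sigma$, where $\Sigma$ belongs to the pencil $A+tB$. Then $E(V)=F_a(A+tB)$, and the two lemmas give
$$\phi(V)=z_S(t):=\sum_{i\in S}z_i(t),\qquad G(t,z_S(t))=0,\quad\text{where } G(t,z):=G_2(z)-tG_1(z).\tag{2.4}$$
Here $S$ is one of four sets: $S_0$ or $S_1$ if $F_a>0$, and their images under $i\mapsto m+1-i$ if $F_a<0$. For $F=a/b+\eta b$, the equation in (2.4) is (1.2).

## 3 A bound on the zeros of a unitary system

Let $\Sigma\subset\mathbb C$ have $s\ge1$ points, and let $\delta\ge0$. A *unitary system of type $(p,s,\delta)$* is a holomorphic germ $\boldsymbol y$ with values in $\mathbb C^p$ that has the following properties.

- It continues analytically along every path in $\mathbb C\setminus\Sigma$, and continuation along a closed path multiplies it by a constant unitary matrix.
- The single-valued function $\|\boldsymbol y(t)\|$ is at most $c(1+|t|)^\delta$ on $\mathbb C\setminus\Sigma$.

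On a disc or interval disjoint from $\Sigma$, the components of every branch of $\boldsymbol y$ span the same complex vector space. We denote it by $\mathcal V$.

**Theorem 3.1.** *For a unitary system of type $(p,s,\delta)$, the set $\mathbb R\setminus\Sigma$ is a union of at most $Ks$ open intervals, on each of which every nonzero element of $\mathcal V$ has at most $Kp^3(\delta+ps)$ zeros.*

The bound depends neither on the constant $c$ nor on the position of the points of $\Sigma$.

Appending the system $\overline{\boldsymbol y(\bar t)}$ to $\boldsymbol y$ at most doubles $p$ and $s$, and it does not change $\Sigma\cap\mathbb R$. In the rest of this section we therefore assume that $\Sigma$ is symmetric about $\mathbb R$ and that $\mathcal V$ is closed under complex conjugation on real intervals. Put
$$\Lambda:=p^2\delta+p^3s,\qquad \Delta(t):=\prod_{\xi\in\Sigma}(t-\xi).$$

### 3.1 Discs

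An *arc* means a compact arc of a circle, of at most one full turn. If $h$ is holomorphic and has no zero on an arc $\Gamma$, let $\operatorname{Var}_\Gamma(h)$ be the total variation of $\arg h$ along $\Gamma$. This quantity is subadditive under products and quotients. The next two facts are classical; see [4, 11]. We include the short proofs.

**Lemma 3.2.** (a) *If $h$ and $h'$ have no zero on $\Gamma$, then $\operatorname{Var}_\Gamma(h)\le\operatorname{Var}_\Gamma(h')+3\pi$.*

(b) *Let $h\not\equiv0$ be holomorphic on $|t-t_*|\le4r$. Suppose that $\log|h|\le\log|h(t_0)|+\beta$ there, for some $t_0$ with $|t_0-t_*|\le r$. Then $\operatorname{Var}_\Gamma(h)\le K\beta$ for every arc $\Gamma$ in $|t-t_*|\le r$ on which $h$ has no zero.*

*Proof.* (a) Let $\gamma$ parametrize $\Gamma$ by arc length. Put $z=h\circ\gamma$ and let $\vartheta$ be a continuous argument of $\dot z/z$. Since $(\arg z)'=|\dot z/z|\sin\vartheta$, we have
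$$|(\arg z)'|=\operatorname{sgn}(\sin\vartheta)\,\big[(\arg\dot z)'-\vartheta'\big].$$
The integral of $\operatorname{sgn}(\sin\vartheta)\vartheta'$ is the increment of $\operatorname{dist}(\vartheta,2\pi\mathbb Z)$, so its modulus is at most $\pi$. The total variation of $\arg\dot z$ is at most $\operatorname{Var}_\Gamma(h')+2\pi$.

(b) Take $t_*=0$ and $r=1$. For the disc $|t|<4$, the Blaschke factor of a zero in $|t|\le3$ has modulus at most $16/19$ at $t_0$. Hence $h$ has $k\le6\beta$ zeros in $|t|\le3$, counted with multiplicity.

Write $h=Q\tilde h$, where $Q$ is the monic polynomial with these zeros. Since $|Q|\ge1$ on $|t|=4$ and $|Q(t_0)|\le4^k$, the function $\max_{|t|\le4}\log|\tilde h|-\log|\tilde h|$ is at most $K\beta$ at $t_0$. It is nonnegative and harmonic on $|t|<3$. Harnack's inequality gives $|\tilde h'/\tilde h|\le K\beta$ on $|t|\le1$. Finally, $\Gamma$ has length at most $2\pi$, and each linear factor of $Q$ contributes at most $2\pi$ to the variation. ∎

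**Proposition 3.3.** *Suppose that the disc $|t-t_*|\le4r$ does not meet $\Sigma$, and let $h\in\mathcal V$ be nonzero. Then $\operatorname{Var}_\Gamma(h)\le K\Lambda$ for every arc $\Gamma$ in $|t-t_*|<r$ on which $h$ has no zero. In particular, $h$ has at most $K\Lambda$ zeros in $|t-t_*|<r$.*

*Proof.* **Step 1: single-valued majorants.** Let $n=\dim\mathcal V\le p$. Consider the associated curves of $\boldsymbol y$, in the sense of [13]:
$$\omega_j=\boldsymbol y\wedge\boldsymbol y'\wedge\dots\wedge\boldsymbol y^{(j-1)},\qquad 1\le j\le n.$$
None of them vanishes identically, because some $n$ components of $\boldsymbol y$ are linearly independent. A unitary matrix induces a unitary map on each exterior power. Therefore
$$u_j:=\log\big(|\Delta|^{j(j-1)/2}\,\|\omega_j\|\big)$$
is single-valued on $\mathbb C\setminus\Sigma$. It is subharmonic there, being locally the logarithm of the norm of a holomorphic map.

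Cauchy's estimate on the disc of radius $\frac12\operatorname{dist}(t,\Sigma)$ about $t$ gives
$$|\Delta(t)|^k\,\|\boldsymbol y^{(k)}(t)\|\le c(1+|t|)^{\delta+k(s-1)}.\tag{3.1}$$
So $u_j$ is bounded above near $\Sigma$ and extends to a subharmonic function on $\mathbb C$. (See [9] for the standard facts on subharmonic functions used here.) Moreover,
$$u_j(t)\le d_j\log(1+|t|)+c,\qquad d_j:=j\delta+\tfrac12sj(j-1),\qquad\sum_{j=1}^nd_j\le\Lambda.\tag{3.2}$$

**Step 2: a point where all the majorants are large.** Let $M_j(\rho)$ be the maximum of $u_j$ on $|t-t_*|\le\rho$. It is a convex function of $\log\rho$, and by (3.2) its slope never exceeds $d_j$. Thus
$$M_j(2\rho)\le M_j(\rho)+d_j\log2\qquad(\rho>0).\tag{3.3}$$
The constant $c$ has disappeared from this inequality, which is why the final bound is uniform.

Let $\bar u_j$ be the mean of $u_j$ on the circle $|t-t_*|=r$. The Poisson kernel of this circle is at least $1/3$ at points with $|t-t_*|\le r/2$. Hence
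$$M_j(r)-M_j(r/2)\ge\tfrac13\big(M_j(r)-\bar u_j\big).$$
Together with (3.3), this yields $M_j(4r)-\bar u_j\le5d_j\log2\le4d_j$. Choose $t_0$ on the circle with $\sum_ju_j(t_0)\ge\sum_j\bar u_j$. The numbers $\beta_j:=M_j(4r)-u_j(t_0)\ge0$ then satisfy
$$\sum_{j=1}^n\beta_j\le4\Lambda.\tag{3.4}$$

**Step 3: an adapted basis.** By (3.4), $\omega_n(t_0)\ne0$. Apply the Gram–Schmidt process to $\boldsymbol y(t_0),\dots,\boldsymbol y^{(n-1)}(t_0)$ to obtain orthonormal vectors $\boldsymbol e_1,\dots,\boldsymbol e_n$. Put
$$\psi_j=\boldsymbol e_j^*\boldsymbol y,\qquad W_j=\operatorname{Wr}(\psi_1,\dots,\psi_j),\qquad W_0=1.$$
The function $W_j$ is the inner product of $\omega_j$ with the unit vector $\boldsymbol e_1\wedge\dots\wedge\boldsymbol e_j$. So $|W_j|\le\|\omega_j\|$ on the disc, with equality at $t_0$. In particular $W_n\not\equiv0$, and $\psi_1,\dots,\psi_n$ is a basis of $\mathcal V$.

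Lemma 3.2(b) applies to $\Delta^{j(j-1)/2}W_j$ with $\beta=\beta_j$. Since $\operatorname{Var}_\Gamma(\Delta)\le2\pi s$, it follows from (3.4) that
$$\sum_{j=1}^n\operatorname{Var}_\Gamma(W_j)\le K\Lambda\tag{3.5}$$
whenever $\Gamma$ avoids the zeros of the $W_j$.

**Step 4: Pólya's factorization.** Write $h=\sum_{i\le k}\alpha_i\psi_i$ with $\alpha_k\ne0$, and define
$$h_j=\frac{\operatorname{Wr}(\psi_1,\dots,\psi_j,h)}{W_{j+1}},\qquad0\le j\le k-1.$$
Then $h_0=h/W_1$ and $h_{k-1}=\alpha_k$. The classical identity for Wronskians [8] reads
$$h_{j-1}'=\frac{W_{j-1}W_{j+1}}{W_j^2}\,h_j,\qquad1\le j\le k-1.$$
In particular, no $h_j$ vanishes identically. Suppose first that $\Gamma$ avoids the finitely many zeros of the $W_j$ and the $h_j$. Applying Lemma 3.2(a) $k-1$ times and using (3.5), we get
$$\operatorname{Var}_\Gamma(h)\le4\sum_{j=1}^n\operatorname{Var}_\Gamma(W_j)+3\pi p\le K\Lambda.$$
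Any arc on which $h$ has no zero is a limit of translates of this kind, so the bound holds for it by continuity. The bound on the number of zeros follows from the argument principle. ∎

### 3.2 Annuli

The number of discs needed to cover $\mathbb R\setminus\Sigma$ cannot be bounded in terms of $s$. We treat the long stretches between clusters of $\Sigma$ by Petrov's argument, following [10].

**Proposition 3.4.** *Let $x\in\mathbb R$ and $0\le\rho_1<\rho_2\le\infty$. Suppose that the annulus $\rho_1/2<|t-x|<2\rho_2$ does not meet $\Sigma$. Then every nonzero $h\in\mathcal V$ has at most $Kp\Lambda$ zeros on $(x+\rho_1,x+\rho_2)$. The same holds on $(x-\rho_2,x-\rho_1)$.*

*Proof.* Substitute $t=x\pm\exp w$, so that $\mathcal V$ becomes a space of holomorphic functions on a vertical strip. Replacing $h$ by its real or imaginary part, we may assume that $h$ is real for real $w$.

The shift $w\mapsto w+2\pi i$ multiplies $\boldsymbol y$ by a unitary matrix. Hence $h$ is uniquely a sum of at most $p$ nonzero functions $h_\zeta\in\mathcal V$ with
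$$h_\zeta(w+2\pi i)=\zeta h_\zeta(w),$$
where the numbers $\zeta$ are distinct and have modulus one. The function $\overline{h_\zeta(\bar w)}$ satisfies the same equation. By uniqueness, each $h_\zeta$ is real for real $w$.

Choose one of these numbers, say $\zeta_0$, and put
$$\hat h:=\sum_\zeta\operatorname{Im}(\bar\zeta_0\zeta)\,h_\zeta\in\mathcal V.$$
For real $w$ we have $\hat h(w)=\operatorname{Im}\big(\bar\zeta_0h(w+2\pi i)\big)$. The function $\hat h$ is real for real $w$ and has fewer summands than $h$. Repeating the operation therefore leads to the zero function in at most $p$ steps.

Take $\log\rho_1<w_1<w_2<\log\rho_2$ such that none of the nonzero functions in this sequence vanishes on the vertical sides of the rectangle
$$w_1\le\operatorname{Re}w\le w_2,\qquad|\operatorname{Im}w|\le2\pi.$$
This excludes only countably many values of $w_1$ and $w_2$. Let $Z(\cdot)$ denote the number of zeros on $[w_1,w_2]$, with $Z(0):=0$. We apply the argument principle to $h$ on the rectangle.

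Each vertical side corresponds to two turns around a circle whose distance from $\Sigma$ exceeds half its radius. It splits into at most $K$ arcs to which Proposition 3.3 applies. So it contributes at most $K\Lambda$.

On the top side write $\bar\zeta_0h(w+2\pi i)=Q(w)\tilde h(w)$, where $Q$ is a real polynomial and $\tilde h$ has no zero on $[w_1,w_2]$. Since $Q\operatorname{Im}\tilde h=\hat h$, the increment of $\arg\tilde h$ has modulus at most $\pi(Z(\hat h)+1)$. This is also true if $\hat h\equiv0$, because $\tilde h$ is then real. We pass the zeros of $Q$ along small semicircles inside the rectangle, whose contributions are negative in the limit. The bottom side is the mirror image of the top side.

Altogether, $Z(h)\le Z(\hat h)+K\Lambda$. Iterating gives $Z(h)\le Kp\Lambda$. Now let $w_1\to\log\rho_1$ and $w_2\to\log\rho_2$. ∎

### 3.3 Covering the real line

*Proof of Theorem 3.1.* It suffices to cover $\mathbb R\setminus\Sigma$ by $Ks$ intervals of the kinds in Propositions 3.3 and 3.4. For $t\in\mathbb R\setminus\Sigma$, fix a nearest point $\xi\in\Sigma$ and let $r=r(t)=|t-\xi|$. Call $t$ *thin* if no $\xi'\in\Sigma$ satisfies $r/20<|\xi'-\xi|<20r$, and *thick* otherwise.

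**Thin points.** Let $t$ be thin and put $\mathcal C=\{\xi'\in\Sigma:|\xi'-\xi|\le r/20\}$. Since $|\bar\xi-\xi|\le2r$, we have $\bar\xi\in\mathcal C$. It follows that $\mathcal C$ is symmetric about $\mathbb R$. Its centroid $x$ is therefore real, and $|x-\xi|\le r/20$. Put
$$\rho_1=2\max_{\xi'\in\mathcal C}|\xi'-x|\le r/5,\qquad\rho_2=\tfrac12\operatorname{dist}(x,\Sigma\setminus\mathcal C)\ge9r,$$
with $\rho_2=\infty$ if $\mathcal C=\Sigma$. Then $t$ lies in one of the two intervals of Proposition 3.4, and these intervals depend only on $\mathcal C$.

Each such $\mathcal C$ satisfies $\operatorname{diam}\mathcal C<\operatorname{dist}(\mathcal C,\Sigma\setminus\mathcal C)$. Two sets with this property are nested or disjoint. Otherwise, points $\xi_0\in\mathcal C\cap\mathcal C'$, $\xi_1\in\mathcal C\setminus\mathcal C'$ and $\xi_2\in\mathcal C'\setminus\mathcal C$ would give $|\xi_0-\xi_1|<|\xi_0-\xi_2|<|\xi_0-\xi_1|$. So there are fewer than $2s$ such sets, and at most $4s$ intervals cover the thin points.

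**Thick points.** For $k\in\mathbb Z$ let $\rho=2^k$, and let $T_k$ be the set of thick points with $\rho\le r(t)<2\rho$. Choose a maximal subset of $T_k$ with mutual distances at least $\rho/5$, and let $n_k$ be its size. The open intervals of radius $\rho/5$ about its points cover $T_k$, and Proposition 3.3 applies to each of them. It remains to show that $\sum_kn_k\le Ks$.

Let $N(\varrho)$ be the largest size of a subset of $\Sigma$ with mutual distances at least $\varrho$. Among the $n_k$ chosen points, select at least $n_k/2000$ with mutual distances at least $400\rho$. Within distance $42\rho$ of each selected point, there are two points of $\Sigma$ that are more than $\rho/20$ apart.

Start from a subset of $\Sigma$ that realizes $N(400\rho)$. It has at most one element within distance $100\rho$ of each selected point. Remove that element, if there is one, and insert the two points just described. The new set has mutual distances at least $\rho/20$. Since $N$ is nonincreasing,
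$$n_k/2000\le N(\rho/20)-N(400\rho)\le N(2^{k-5})-N(2^{k+9}).$$
The sum over $k$ telescopes, and $1\le N\le s$. Hence $\sum_kn_k\le Ks$. ∎

## 4 Sums of algebraic functions and of eigenvalues

**Theorem 4.1.** *Let $P\in\mathbb C[t,y]$ be a nonzero polynomial of degree $D$, and let $\Omega$ be an open interval or an open disc. Let $y_1,\dots,y_N$ be complex-valued analytic functions on $\Omega$ with $P(t,y_i(t))\equiv0$. Then every linear combination $h=\sum_i\alpha_iy_i$ with $\alpha_i\in\mathbb C$ either vanishes identically or has at most $KD^8$ zeros in $\Omega$.*

If the $y_i$ satisfy different equations, of degrees $D_i$, then their product gives $D=\sum_iD_i$.

*Proof.* First let $\Omega$ be an interval. We may assume that $P$ is squarefree. Let $p\ge1$ be its degree in $y$, and let $a_0(t)$ be the coefficient of $y^p$. The resultant $\operatorname{Res}_y(P,\partial_yP)$ is a nonzero multiple of $a_0$ of degree at most $D(D-1)$. Let $\Sigma$ consist of $0$ and the zeros of this resultant, so that $s\le D^2$.

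Off $\Sigma$, the $p$ roots of $P$ are distinct and locally holomorphic. Let $\boldsymbol y$ be the vector of these roots, multiplied by $a_0$. Continuation along a closed path permutes its components. Cauchy's bound for the roots of a polynomial gives $\|\boldsymbol y(t)\|\le c(1+|t|)^D$. So $\boldsymbol y$ is a unitary system of type $(p,s,D)$.

Suppose that $h\not\equiv0$. If an interval $J$ from Theorem 3.1 meets $\Omega$, then $a_0h$ agrees on $J\cap\Omega$ with a nonzero element of $\mathcal V$. The number of zeros of $h$ is therefore at most
$$s+Ks\,p^3(D+ps)\le KD^8.$$

Now let $\Omega$ be a disc and $h\not\equiv0$. Take a smaller concentric circle on which $h$ has no zero, and a Möbius map $\chi$ of $\mathbb R\cup\{\infty\}$ onto it. The functions $y_i\circ\chi$ and their complex conjugates are analytic on $\mathbb R$ and satisfy a common equation of degree at most $4D$. By the first part, $\operatorname{Re}(h\circ\chi)$ either vanishes identically or has at most $KD^8$ zeros. In both cases the winding number of $h$ along the circle is at most $KD^8$. Letting the circle approach $\partial\Omega$ completes the proof. ∎

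The exponent $8$ cannot be replaced by a number below $2$. Let $T_d$ be the Chebyshev polynomial of degree $d$. For small $\varepsilon\neq0$, the equation $y=T_d(t)+\varepsilon T_d(y)$ has an analytic solution close to $T_d$ on $[-1,1]$. Its difference from $T_d$ vanishes exactly at the $d^2$ zeros of $T_d\circ T_d$, while $D=2d$.

Ordered eigenvalues are only piecewise analytic. This causes no loss, because Theorem 3.1 allows a different element of $\mathcal V$ on each interval.

**Theorem 4.2.** *Let $H(t)$ be as in Lemma 2.2, let $\alpha_1,\dots,\alpha_m\in\mathbb R$, and put $\Phi(t)=\sum_i\alpha_i\lambda_i(H(t))$. For every nonzero $R\in\mathbb R[t,y]$ of degree at most $e\ge1$, the set $\{t\in\mathbb R:R(t,\Phi(t))=0\}$ has at most*
$$Ke\,(m+e)^4(dm^2+e^2)^2$$
*connected components. In particular, if $d=1$, every level set of $\Phi$ has at most $Km^8$ components.*

*Proof.* We may assume that $R$ is squarefree and involves $y$. Let $a_0(t)$ be its leading coefficient in $y$, and let $\mu_k(t)$ be its roots. Take for $\Sigma$ the union of the set in Lemma 2.2 and the set attached to $R$ as in the preceding proof. The eigenvalues of $H(t)$ and the $\mu_k(t)$, all multiplied by $a_0$, form a unitary system with
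$$p\le m+e,\qquad s\le dm^2+e^2,\qquad\delta=d+e.$$
On each interval from Theorem 3.1 we have $R(t,\Phi)=a_0\prod_k(\Phi-\mu_k)$, and each $a_0(\Phi-\mu_k)$ belongs to $\mathcal V$. So $R(t,\Phi)$ either vanishes on the whole interval or has at most $Kep^3(\delta+ps)$ zeros on it. Sum over the $Ks$ intervals and add the real points of $\Sigma$. ∎

## 5 A bound on the number of local maxima

**Theorem 5.1.** *Let $g$, $e$ and $q$ be as in (2.1) and (2.2); in particular, one may take $q=2e-1$. For every $1\le\ell<m$, the function $g$ has at most*
$$Ke^3m^{4q+4}\tag{5.1}$$
*local maximum values on $\mathbb O^{m\times\ell}$. The same bound holds for the number of strict local maximizers $V$ with $\nabla F(\phi(V))\ne0$.*

*Proof.* Let $\Sigma$ be the set in Lemma 2.2 for $A+tB$, so that $s\le m^2$. Let $V$ be a local maximizer, and evaluate $\nabla F$ at $\phi(V)$. There are three cases.

**Case 1: $\nabla F=0$.** The critical set of $F$ is the projection of
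$$\{(a,b,w)\in\mathbb R^3:\ F_0\nabla F_1=F_1\nabla F_0,\ \ wF_0=1\}.$$
These equations have degree at most $2e$. By Milnor's bound [6], the set has at most $2e(4e-1)^2$ connected components. Any two points of a component are joined by a piecewise smooth path in it, so $F$ is constant on each component. This case contributes at most $Ke^3$ values.

**Case 2: $\nabla F\ne0$, and either $F_a=0$ or $F_b/F_a\in\Sigma$.** There are at most $2(s+1)$ possibilities for the unit vector $(w_1,w_2)$ in the direction of $\nabla F$. By Lemma 2.1, $\phi(V)$ lies on one of the two lines
$$w_1a+w_2b=\sum_{i\in S}\lambda_i(w_1A+w_2B),\qquad S\in\{S_0,S_1\}.$$
Since $\nabla F$ is normal to this line, $\phi(V)$ is a critical point of the restriction of $F$ to it. That restriction has at most $2e$ critical values. This case contributes at most $8e(s+1)$ values.

**Case 3: $F_a\ne0$ and $t=F_b/F_a\notin\Sigma$.** Now (2.4) holds for one of four sets $S$. We express its left-hand side linearly in terms of a unitary system.

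Since $G(t,z)$ has degree at most $q$ in $z$, polarization gives a polynomial $\hat G(t;z^{(1)},\dots,z^{(q)})$, affine in $t$ and in each $z^{(j)}\in\mathbb C^2$, with $\hat G(t;z,\dots,z)=G(t,z)$. The point $z_S$ is the average of the points $\ell z_i$, $i\in S$. Therefore
$$\Delta^q\,G(t,z_S)=\ell^{-q}\sum_{i_1,\dots,i_q\in S}y_{i_1\dots i_q},\qquad y_{i_1\dots i_q}:=\Delta^q\,\hat G(t;\ell z_{i_1},\dots,\ell z_{i_q}).\tag{5.2}$$

Consider all $p=m^q$ functions $y_{i_1\dots i_q}$ with indices in $\{1,\dots,m\}$. Continuation along a closed path permutes the eigenvalues, and hence permutes these functions. By (3.1), applied to the vector of eigenvalues, $\|\Delta z_i\|\le c(1+|t|)^{s+1}$. So we have a unitary system with $\delta=q(s+1)+1\le3ps$.

Fix $S$ and one of the $Ks$ intervals from Theorem 3.1. By (5.2), the function $G(t,z_S(t))$ either has at most $Kp^4s$ zeros on the interval or vanishes on all of it. In the second event, put $\Phi=\sum_{i\in S}\lambda_i$. Then $z_S'=\Phi''\cdot(-t,1)$ by (2.3). Since $z_S(t)$ lies in the range of $\phi$, where $F_0$ and $G_0$ do not vanish,
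$$\frac{d}{dt}F(z_S(t))=\Phi''(t)\,\frac{G(t,z_S(t))}{G_0(z_S(t))}=0.$$
The interval then contributes a single value. In total, this case contributes at most $Kp^4s^2\le Km^{4q+4}$ values.

This proves the first assertion. For the second, let $V_1,\dots,V_N$ be distinct strict local maximizers with $\nabla F\ne0$. Choose disjoint compact neighborhoods $\mathcal N_j$ in the Grassmannian such that $V_j$ is the only maximizer of $g$ on $\mathcal N_j$. Replace $(A,B)$ by $(A+\varepsilon X,B+\varepsilon Y)$, with $X$ and $Y$ symmetric. For small $\varepsilon>0$, the hypotheses on $F_0$ and $G_0$ remain valid by compactness.

As $\varepsilon\to0$, the maximizers of the new objective on $\mathcal N_j$ tend to $V_j$. Its maximum on $\mathcal N_j$ is therefore a local maximum value, and it equals
$$g(V_j)+\varepsilon\operatorname{tr}\big((F_aX+F_bY)V_jV_j^\top\big)+o(\varepsilon),$$
where $F_a$ and $F_b$ are evaluated at $\phi(V_j)$. The coefficient of $\varepsilon$ is a linear functional of $(X,Y)$. Because $\nabla F\neq0$, this functional determines the column space of $V_j$. So the $N$ functionals are distinct, and some $(X,Y)$ gives them distinct values. For small $\varepsilon>0$, the perturbed problem then has $N$ distinct local maximum values. Hence $N$ is at most (5.1). ∎

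**Corollary 5.2.** *If $A,B,C,I_m$ are linearly dependent, then for every $1\le\ell<m$ the function $f$ in (1.1) has at most $Km^{12}$ local maximum values. If $C=\eta B$ with $\eta\in\mathbb R$, it also has at most $Km^{12}$ strict local maximizers.*

*Proof.* If $C=\alpha A+\beta B+\gamma I_m$, take $F=a/b+\alpha a+\beta b+\gamma\ell$. Then
$$\nabla F=(b+\alpha b^2,\ \beta b^2-a)/b^2,$$
so Theorem 5.1 applies with $e=q=2$. For $C=\eta B$ we may take $\alpha=0$, and then $F_a=1/b$ never vanishes.

Otherwise $A,B,I_m$ are linearly dependent. If $B$ is a multiple of $I_m$, then $f$ is a single trace, and the theorem applies with $e=q=1$. If not, then $A=\beta B+\gamma I_m$, and $f=F(\phi_C,\phi_B)$ with $F(a,b)=a+\gamma\ell/b+\beta$. Again $e=q=2$. ∎

The number of strict local maximizers does grow with $m$ in this class. Take $\ell=1$, $C=B$ and $A=-B^2$, where $B$ has distinct eigenvalues. By the Cauchy–Schwarz inequality $f\le0$, with equality exactly at the $m$ eigendirections of $B$.

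## 6 Concluding remarks

A sum of eigenvalues can have exponential algebraic degree, but along the real line it meets algebraic curves in only polynomially many components. For rational functions of fixed degree in two traces, this limits the number of local maximum values to a polynomial in $m$, whatever the number of columns. We have not tried to optimize the exponents. The best exponent in Theorem 4.1 lies between $2$ and $8$.

For (1.1) with $A,B,C,I_m$ linearly independent, the matrix $E(V)$ of [15] is $xA-yB+C$, with two parameters $x=1/\phi_B$ and $y=\phi_A/\phi_B^2$. Where its eigenvalues are simple, the first order condition says that $(x,y)$ is a critical point of
$$\sum_{i\in S}\lambda_i(xA-yB+C)+\frac yx$$
for some set $S$ of $\ell$ indices. This is a system of two equations in two unknowns, and the Rolle argument of Section 3 does not apply to it. For block diagonal matrices with blocks of order two, the sum consists of linear terms and square roots of quadratic polynomials in two variables. The count then belongs to the higher-dimensional problems for radicals raised in [2]. Whether (1.1) always has polynomially many local maximum values remains open.
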